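# Learning Polynomials of Constant Degree Modulo Composites with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite commutative ring and a degree $d$. We show that the Boolean functions of $n$ variables represented by polynomials of degree $d$ over this ring can be learned exactly, in deterministic polynomial time, from $O(n^d)$ membership queries. The hypothesis is a polynomial of the same degree over the same ring. The number of queries is optimal up to a constant factor, even for randomized learners. The algorithm of Chattopadhyay, Gavaldà, Hansen and Thérien needs each variable to occur in boundedly many monomials, and its exponent grows with the ring.

## 1 Introduction

### 1.1 Modular polynomials and exact learning

Let $\mathscr R$ be a finite commutative ring with $1\ne0$, for example $\mathbf Z_6$. A polynomial $P$ over $\mathscr R$ and an accepting set $A\subseteq\mathscr R$ *compute* the function $f:\{0,1\}^n\to\{0,1\}$ that equals 1 exactly when $P(x)\in A$. Products of rings give Boolean combinations of constantly many such conditions, with different moduli allowed.

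We work in Angluin's model [3]. A membership query returns the value of the unknown $f$ at a chosen point. An equivalence query either confirms a hypothesis or returns a counterexample. The learner must find a representation of $f$.

### 1.2 State of affairs

Gavaldà and Thérien [12] studied such classes through programs over monoids, and their membership query algorithms cover degree one. Chattopadhyay, Gavaldà, Hansen and Thérien [10] gave a deterministic polynomial time algorithm for *read-constant* polynomials of constant degree. They asked whether the restriction on reads is needed.

Their algorithm has a large exponent for two reasons. It searches through all choices of a bounded "magic set" of variables, and it checks hypotheses on all inputs up to a certain weight. Both bounds grow with the ring. Already for linear polynomials over $\mathbf Z_m$ the weight must be at least $m-1$, as $x_1+\dots+x_{m-1}$ shows.

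Related results are known over fields. Bhattacharyya [6], Bhattacharyya, Hatami and Tulsiani [8], and Bhattacharyya and Bhowmick [7] decompose a given polynomial into polynomials of prescribed degrees in polynomial time. Viola's generator [18] gives test sets of size $O(n^d)$, whose points range over the field. These results do not cover mixed moduli on the Boolean cube.

### 1.3 The result

**Theorem 1.** *Fix $\mathscr R$ and $d\ge1$. There is a deterministic algorithm that, given membership queries to a function computed by a polynomial over $\mathscr R$ of degree at most $d$, outputs such a polynomial and an accepting set computing the same function. It asks $O(n^d)$ queries and runs in time $n^{2d}(\log n)^{O(1)}$.*

There is no restriction on reads, and the exponents of $n$ do not depend on the ring. With randomness, the running time also becomes $O(n^d)$ (Section 5). The hidden constants come from iterated Ramsey arguments and are very large. The dependence of the query bound on $n$ is best possible.

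**Proposition 2.** *A membership query learner for this class that succeeds with probability at least $1/2$ on every target asks at least $\sum_{i\le d}\binom ni-1$ queries in the worst case.*

*Proof.* Put $b=\sum_{i\le d}\binom ni$. By Möbius inversion, any assignment of zeros and ones to the inputs of weight at most $d$ extends to a polynomial of degree at most $d$. So there are at least $2^b$ targets. With its coins fixed, a learner asking $q$ queries is correct on at most $2^q$ of them. ∎

### 1.4 Programs over groups

Programs over a fixed nilpotent group compute functions of the above kind, for a ring and a degree depending only on the group [5, 16]. Theorem 1 therefore applies to them, with polynomials as hypotheses.

## 2 Preliminaries

### 2.1 Notation

On Boolean inputs only the additive group $G$ of $\mathscr R$ matters. Let $m$ be its exponent and put $H=G\times G$. Unless stated otherwise, constants depend only on $G$ and $d$. Time is measured on a RAM with words of $O(\log n)$ bits.

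An input is identified with the set of its ones, and queries are written as lists. A *monomial* is a set of at most $d$ variables. A *polynomial on $V$* over a finite abelian group is a function
$$F(x)=\sum_{T\subseteq x,\ |T|\le d}c_T\qquad(x\subseteq V).$$
Thus **all polynomials have degree at most $d$**. The coefficient $c_T$ is determined by the values on subsets of $T$. Fixing, complementing and identifying variables do not raise the degree. We write $F|_U$ for the restriction to subsets of $U$.

A *substitution* $\sigma$ from $U$ to $V$ assigns pairwise disjoint, possibly empty, sets $\sigma(v)\subseteq V$ to the elements $v\in U$. We put $\sigma(x)=\bigcup_{v\in x}\sigma(v)$. Then $F\circ\sigma$ is a polynomial on $U$.

A *partition* is a map $\pi:V\to[t]$, and its fibres are its *cells*. Identifying the variables within each cell gives a polynomial $F^\pi$ on $[t]$. We say that $\pi$ *preserves* $F$ if $F^\pi$ and $F$ have the same range. In that case every refinement of $\pi$ preserves $F$. Lists may contain repetitions.

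### 2.2 Structural properties of polynomials

**Theorem 3** (Péladeau and Thérien [16]; see [10]). *For every finite abelian group $\Gamma$ there is a constant $c(\Gamma,d)\ge1$ such that every value of a polynomial over $\Gamma$ is attained on an input of weight at most $c(\Gamma,d)$.*

The theorem is usually stated for rings, but every finite abelian group is the additive group of a product of rings $\mathbf Z_q$. By lifting coefficients, the same constant works for all quotients of $\Gamma$. Throughout, $k=c(H,d)$.

**Corollary 4.**

(a) *If two pairs $(P,A)$ and $(Q,A')$ over $G$ compute the same values on inputs of weight at most $k$, they compute the same function* [10].

(b) *A polynomial $F$ over a quotient of $\Gamma$, in $c(\Gamma,d)+1$ variables, satisfies $F(E)=F(\emptyset)$ for some $E\ne\emptyset$.*

*Proof.* For (a), apply Theorem 3 to $(P,Q)$. For (b), complement all variables and apply it to the value at the all-ones input. ∎

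The next cancellation is standard in Ramsey arguments of this kind (compare [5, 16]).

**Lemma 5.** *Let $N=m\cdot d!$ and let $F$ be a polynomial on $[N]$ over $G$. If $F(z)$ depends only on $|z|$ for $|z|\le d$, then $F([N])=F(\emptyset)$.*

*Proof.* All monomials of a given size $e$ have the same coefficient. For $1\le e\le d$, their number $\frac Ne\binom{N-1}{e-1}$ is divisible by $m$. ∎

### 2.3 Standard tools

**(T1) Expander walks** (see [14]). For all $\alpha,\eta>0$ there is a $D$ with the following property. Given a list of $S$ items, one can construct in time $O(S)$ a list of at most $DS$ tuples of $D$ items, such that any $\alpha$ fraction of the items meets all but an $\eta$ fraction of the tuples. For lists of partitions, we replace each tuple by its common refinement and call this *amplification*.

**(T2) Good codes** [1, 15]. For a fixed prime $p$ there are linear codes over $\mathbf Z_p$ of dimension $n$, length $O(n)$ and relative distance $\Omega(1)$. Their generator matrices can be written down in time $n^2(\log n)^{O(1)}$.

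**(T3) Sauer's lemma for several values** [13]. A family of functions from an $S$-element set to a $g$-element set *shatters* $\mathcal E$ if one can choose two distinct values at each point of $\mathcal E$ so that all $2^{|\mathcal E|}$ combinations occur in the family. If no set of more than $e$ points is shattered, the family has at most $\sum_{i\le e}\binom Si g^{2i}$ members. Hence, for fixed $g$, a family of size $2^{\Omega(S)}$ shatters $\Omega(S)$ points.

**(T4) Erdős's theorem** [11]. Fix $\alpha>0$ and $s$. For large $v$, every $d$-uniform hypergraph with $v$ vertices and at least $\alpha v^d$ edges contains a complete $d$-partite hypergraph with parts of size $s$.

## 3 A consistency test

The first task is to check a hypothesis with $O(n^d)$ queries. Apart from Lemma 7 and its applications, polynomials in this section are over arbitrary quotients of $H$.

**Theorem 6.** *There is a constant $t$ such that one can construct, in time $n^{d+1}(\log n)^{O(1)}$, a list $\mathcal F_n$ of $O(n^d)$ partitions $[n]\to[t]$ in which at least $3/4$ of the members preserve any given polynomial on $[n]$.*

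The construction is recursive. Polynomials with a rich part of degree $d$ are handled by codes. The others are so few that the number of variables can be reduced cheaply. Distinguishing cases by the top degree part follows Bogdanov and Viola [9]. The alternation of amplification and compression is in the spirit of the zig-zag construction [17].

### 3.1 Random partitions

We identify a tuple $(B_1,\dots,B_u)$ of subsets of $V$ with the input $\bigcup_jB_j\times\{j\}$.

**Lemma 7.** *For every finite abelian group $\Gamma$, every $u$ and every $\eta>0$, there is a $t$ with the following property, which is shared by all its multiples. Let $\Phi$ be a polynomial on $V\times[u]$ over a quotient of $\Gamma$, and let $B_1,\dots,B_u\subseteq V$ be disjoint. For uniformly random $\pi:V\to[t]$, with probability at least $1-\eta$ there are disjoint unions of cells $B'_1,\dots,B'_u$ with $\Phi(B')=\Phi(B)$.*

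*Proof.* Let $c=c(\Gamma,d)$. Applying Theorem 3 to the restriction of $\Phi$ to subsets of the given input, we may assume that $I=\bigcup B_j$ has at most $c$ elements.

Give each $v\in V$ a random label in $[u]$ and a random bucket in $[c+1]$. These pairs define a partition. First reveal the choices outside $I$. For $E\subseteq[c+1]$, let $B_j(E)$ consist of $B_j$ and all $v\notin I$ with label $j$ and bucket in $E$. By Corollary 4(b), some nonempty $E$ satisfies $\Phi(B(E))=\Phi(B)$.

With probability at least $(u(c+1))^{-c}$, for every $j$, all elements of $B_j$ receive label $j$ and a bucket in $E$. Then the $B_j(E)$ are disjoint unions of cells.

The common refinement of sufficiently many independent trials is a uniformly random partition that succeeds with probability $1-\eta$. Passing to a multiple of $t$ amounts to refining further. ∎

### 3.2 Diagonals

For a polynomial $F$ and disjoint sets of variables $B_1,\dots,B_d$, put
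$$\langle B_1,\dots,B_d\rangle=\sum_{v_1\in B_1,\dots,v_d\in B_d}c_{\{v_1,\dots,v_d\}}.$$
A *diagonal of size $r$ and value $\delta$* is a family of disjoint sets $B_{ij}$, for $i\in[r]$ and $j\in[d]$, such that
$$\langle B_{i_11},\dots,B_{i_dd}\rangle=\begin{cases}\delta&\text{if }i_1=\dots=i_d,\\0&\text{otherwise.}\end{cases}$$
The sets with second index $j$ form *column $j$*. Note that $F^\pi$ has such a diagonal exactly when $F$ has one made of unions of cells.

**Lemma 8.** *There is a constant $r_0$ such that, if $F$ has a diagonal of size $r_0$ and value $\delta$, then $\operatorname{range}(F)+\delta=\operatorname{range}(F)$.*

*Proof.* Let $g=F(x)$ with $|x|\le k$. Keep $r=r_0-k$ indices $i$ whose sets all avoid $x$, and define on $[r]\times[d]$ the polynomial
$$F'(y)=F\Big(x\cup\bigcup_{(i,j)\in y}B_{ij}\Big).$$

Place its variables independently and uniformly into $k+2$ buckets. By Corollary 4(b), there is always a nonempty $E\subseteq[k+1]$ such that $F'$ equals $g$ on the union of the buckets in $E$. Some fixed $E$ therefore works with probability at least $2^{-k-1}$. So if the $y_{ij}$ are independent bits of mean $p=|E|/(k+2)$, then
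$$\Pr[F'(y)=g]\ge2^{-k-1}.$$

Let $\chi$ be a character with $\chi(\delta)\ne1$. As in Babai, Nisan and Szegedy [4], apply Cauchy–Schwarz once for each column. The resulting alternating sum cancels every monomial that misses a column. With $y'$ an independent copy of $y$, we get
$$|\mathbb E\,\chi(F'(y))|^{2^d}\le\mathbb E\,\chi\Big(\sum_{i=1}^r\prod_{j=1}^d(y_{ij}-y'_{ij})\,\delta\Big)=\big(1-\theta+\theta\operatorname{Re}\chi(\delta)\big)^r,$$
where $\theta=(2p(1-p))^d\in(0,1/2]$. The base lies in $[0,1)$ and has finitely many possible values.

By Fourier inversion,
$$\big|\Pr[F'=g]-\Pr[F'=g+\delta]\big|\le2\max_{\chi(\delta)\ne1}|\mathbb E\,\chi(F')|.$$
For a large enough constant $r_0$, this is less than $2^{-k-1}$. Hence $g+\delta$ is a value of $F$. Since the range is finite, the lemma follows. ∎

We can now fix $t$.

**Corollary 9.** *There is a constant $t$ such that a uniformly random $\pi:V\to[t]$ has the following properties.*

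(a) *For any finite $Z$ and any $F$ on $V\times Z$, the partition $\pi\times\mathrm{id}$ preserves $F$ with probability at least $15/16$.*

(b) *If $F$ on $V$ has a diagonal of size $r_0$ and value $\delta$, then so does $F^\pi$, except with probability at most $1/(32|H|)$.*

*Proof.* For (a), each value of $F$ is attained at an input $\bigcup_{j\le k}B_j\times Z_j$, where the $B_j$ are disjoint and have at most one element each. Substitute $x_{v,z}=\sum_{j:z\in Z_j}y_{v,j}$ and reduce by $y^2=y$. This gives a polynomial $\Phi$ with $\Phi(B')=F(\bigcup_jB'_j\times Z_j)$ for all disjoint tuples $B'$. Apply Lemma 7 and take a union bound over the values.

For (b), apply Lemma 7 to the polynomial listing all $r_0^d$ brackets in the definition of a diagonal. Let $t$ be a common multiple of the two constants obtained. ∎

Now suppose that the variable set is $[w]\times Z$, and call the sets $\{a\}\times Z$ *rows*. A diagonal is *spread* if no row meets two of its sets.

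**Lemma 10.** *There is a constant $r_1$, independent of $w$, with the following property. For every fixed $w$, one can construct a list $\mathcal A$ of $O_w(|V|^d)$ partitions of $V=[w]\times Z$ into $t$ cells such that, whenever $F$ has a spread diagonal of size $r_1$ and value $\delta$, the polynomial $F^\pi$ has a diagonal of size $r_0$ and value $\delta$ for all but a $1/(16|H|)$ fraction of $\pi\in\mathcal A$.*

*Proof.* For each prime $p\mid m$, take the code of dimension $|V|$ from (T2). Each coordinate is a form $\xi\mapsto\sum_v\pi(v)\xi_v$ and so defines a partition $\pi:V\to\mathbf Z_p$. If the form is nonzero at $\xi$, then $\xi$ has nonzero sum on some cell. This last property survives refinement.

Concatenate the lists for the different primes, amplify, and refine by rows. For any desired constant $\eta>0$, we obtain a list $\mathcal C$ of $O(|V|)$ partitions into $O_w(1)$ cells such that

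> (∗) for each prime $p\mid m$ and each nonzero $\xi\in\mathbf Z_p^V$, all but an $\eta$ fraction of $\mathcal C$ have a cell on which $\xi$ has nonzero sum.

Put $\kappa(r)=m\,2^{|H|^{r^{d-1}}}$. Obtain $r_1$ from $r_0$ by applying $r\mapsto r\kappa(r)$ a total of $d$ times. Draw $\pi_1,\dots,\pi_d$ independently from $\mathcal C$. In step $j$ we turn a spread diagonal of size $r\kappa(r)$, chosen independently of $\pi_j$, into one of size $r$ whose column $j$ consists of unions of cells of $\pi_j$.

Index the old diagonal by $(i,a)\in[r]\times[\kappa(r)]$. For $j'\ne j$, put $B'_{ij'}=\bigcup_aB_{(i,a)j'}$. Let $W_{ia}$ be the union of the rows meeting $B_{(i,a)j}$. The sets $W_{ia}$ are disjoint from one another and from all the $B'_{i'j'}$. For $B\subseteq\bigcup W_{ia}$, let $\lambda(B)$ be the vector of the $r^{d-1}$ brackets
$$\langle B'_{i_11},\dots,B,\dots,B'_{i_dd}\rangle,$$
with $B$ in position $j$. The map $\lambda$ is additive. The vector $e_i=\lambda(B_{(i,a)j})$ does not depend on $a$: it equals $\delta$ where all indices are $i$, and 0 elsewhere.

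Let $\Gamma_{ia}$ be the group generated by the $\lambda(\{v\})$ for $v\in W_{ia}$. Suppose that the values of $\lambda$ on the cells of $\pi_j$ inside $W_{ia}$ do not generate $\Gamma_{ia}$. Then some nonzero homomorphism $\varphi:\Gamma_{ia}\to\mathbf Z_p$, with $p\mid m$ prime, vanishes on all of them. The vector $(\varphi(\lambda(\{v\})))_{v\in W_{ia}}$, extended by zeros, is nonzero but sums to zero on every cell. There are boundedly many triples $(i,a,\varphi)$. By (∗), the cell values therefore generate every $\Gamma_{ia}$, except with probability $O(\eta)$.

Assume that they do, and fix $i$. By the choice of $\kappa(r)$, some $m$ of the sets $W_{ia}$ have the same set of cell values. Write $e_i$ as a combination of these values with coefficients in $\{0,\dots,m-1\}$. Each value is available on at least $m$ distinct cells. So some union of cells $B'_{ij}\subseteq\bigcup_aW_{ia}$ has $\lambda(B'_{ij})=e_i$. The sets $B'$ form the required spread diagonal. Earlier columns have only been merged, so they remain unions of cells of their partitions.

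Choose $\eta$ so that the total failure probability over the $d$ steps is at most $1/(32|H|)$. Let $\mathcal A$ consist of the common refinements of all $d$-tuples from $\mathcal C$, each composed with every map from its $O_w(1)$ cell labels to $[t]$. Corollary 9(b) completes the proof. ∎

### 3.3 Polynomials without spread diagonals

Call a polynomial on $[w]\times Z$ *flat* if it has no spread diagonal of size $r_1$ and nonzero value.

**Lemma 11.** *For every $\varepsilon>0$ and all sufficiently large $w$, there is a list $\mathcal P$ of at most $\varepsilon w^d$ maps $[w]\to[t]$ with the following property. For every $Z$ and every flat $F$ on $[w]\times Z$, the partition $\pi\times\mathrm{id}$ preserves $F$ for at least $7/8$ of the $\pi\in\mathcal P$.*

*Proof.* By Theorem 3, all values of $F$ are attained inside $[w]\times Z'$ for some $Z'$ of size at most $k|H|$. Restriction preserves flatness. So it suffices to treat $Z=[z]$ with $z\le k|H|$.

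We claim that there are only $2^{o(w^d)}$ such flat polynomials. The argument is of a kind used for hereditary graph properties [2]. The coefficients of degree less than $d$ contribute a factor $2^{O(w^{d-1})}$. If the claim fails, then for some $z$, some quotient of $H$ and infinitely many $w$, the degree $d$ coefficient vectors of flat polynomials shatter $\Omega(w^d)$ monomials, by (T3). Passing to a constant fraction, we may assume that all these monomials have the same pair of values $g,g+\delta$, with $\delta\ne0$.

By (T4), these monomials contain a complete $d$-partite hypergraph with parts as large as we wish. Rows have bounded size, so we can select parts of size $r_1m$ with all vertices in distinct rows. Split part $j$ into sets $B_{1j},\dots,B_{r_1j}$ of size $m$. By shattering, some flat polynomial has coefficient $g+\delta$ on exactly one transversal of $(B_{i1},\dots,B_{id})$ for each $i$, and coefficient $g$ on all other edges. Since $m^dg=0$, the $B_{ij}$ form a spread diagonal of value $\delta$. This contradiction proves the claim.

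Now choose $\lfloor\varepsilon w^d\rfloor$ independent random maps. By Corollary 9(a) and Hoeffding's inequality, the list fails for a given polynomial with probability $2^{-\Omega(\varepsilon w^d)}$. A union bound finishes the proof. ∎

### 3.4 The construction

*Proof of Theorem 6.* Let $D$ be the constant of (T1) for $\alpha=\eta=1/8$. Put
$$C=D\,t^{t^{2D}},\qquad\varepsilon=\frac1{C(2t)^d}.$$
Only now choose $w\ge4t$ and $\mathcal P$ by Lemma 11. Both are independent of $n$ and are built into the algorithm.

For $n<w$, let $\mathcal F_n$ consist of all maps $[n]\to[t]$. This works by Corollary 9(a) with $|Z|=1$.

For $n\ge w$, put $n'=\lceil n/w\rceil$ and add unused variables to obtain the variable set $[w]\times[n']$. Note that $tn'\le2tn/w\le n/2$. Take $\mathcal A$ from Lemma 10, and put
$$\mathcal B=\big(\pi'\circ(\pi\times\mathrm{id}):\ \pi\in\mathcal P,\ \pi'\in\mathcal F_{tn'}\big).$$
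Every flat polynomial is preserved by at least $\frac78\cdot\frac34=\frac{21}{32}$ of $\mathcal B$. Extend the shorter of $\mathcal A$ and $\mathcal B$ cyclically to the length of the longer. This at most doubles its failure fraction. Pair the two lists term by term and take common refinements.

Let $F$ be any polynomial, and put $N_0=0$. As long as $F\bmod N_i$ is not flat, choose a spread diagonal of size $r_1$ and value $\delta_i\ne0$, and define the subgroup $N_{i+1}$ by $N_{i+1}/N_i=\mathbf Z\delta_i$. After $u\le|H|$ steps, $F\bmod N_u$ is flat.

A fraction at least $1-\frac2{16}-\frac{22}{32}>\frac18$ of the common refinements $\pi$ satisfy both of the following:

- $\pi$ preserves $F\bmod N_u$;
- for every $i<u$, the polynomial $(F\bmod N_i)^\pi$ has a diagonal of size $r_0$ and value $\delta_i$.

For such $\pi$, Lemma 8 shows that the range of $(F\bmod N_i)^\pi$ is the full preimage of the range of $(F\bmod N_{i+1})^\pi$. By downward induction on $i$, the partition $\pi$ preserves $F$.

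Amplify the success fraction from $1/8$ to $7/8$. The resulting partitions have $t^{2D}$ cell labels. Compose each with every map from these labels to $[t]$, and discard the unused variables. This is $\mathcal F_n$. Its success fraction is at least $\frac78\cdot\frac{15}{16}>\frac34$.

For a suitable constant $C_1$,
$$|\mathcal F_n|\le\max\{C_1n^d,\ C\varepsilon w^d|\mathcal F_{tn'}|\}.$$
Since $C\varepsilon w^d(tn')^d\le n^d$, induction gives $|\mathcal F_n|\le\max\{C_1,t^w\}\,n^d$. Once the codes are available, each partition is written in time $O(n)$. The costs of the recursive calls decrease geometrically. ∎

### 3.5 The test

**Corollary 12.** *Suppose that $f$ is computed by an unknown pair $(P,A)$ over $G$. Given a pair $(Q,A')$ over $G$, one can either confirm that it computes $f$ or find a counterexample of weight at most $k$. This takes $O(n^d)$ membership queries and deterministic time $n^{2d}(\log n)^{O(1)}$.*

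*Proof.* Compare the two functions on all unions of cells of all members of $\mathcal F_n$. Some member preserves the polynomial $(P,Q)$ over $H$. So if the functions differ, we find a counterexample $x$.

While $|x|>k$, split $x$ into $k+1$ nearly equal parts. By Theorem 3, some union of at most $k$ parts gives $(P,Q)$ the same value as $x$. Try all such unions and replace $x$ by one that is a counterexample. The weight falls geometrically, so this shrinking takes $O(\log n)$ queries and time $O(n^d)$. ∎

## 4 Learning with membership queries

### 4.1 A template and its difficulties

Following [10], we guess a constant amount of information about the target, complete it to a hypothesis by queries, and test the result.

There are two difficulties. First, $f$ does not determine the coefficients, so choices made for different monomials might be incompatible. Lemma 15 will show that a locally valid choice can be accommodated by changing only monomials that contain the one in question. Second, we cannot afford to enumerate magic sets. Instead we collect their variables from counterexamples, and Lemma 14 will bound the number of rounds.

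In this section polynomials are over $G$, and $(P,A)$ computes $f$ on $V\subseteq[n]$. A polynomial on $U\subseteq V$ is *correct* if, with accepting set $A$, it computes $f|_U$.

### 4.2 Magic chains

Let $K\subseteq V$. A *$K$-image* of $P$ is a polynomial $P\circ\sigma$, where $\sigma$ is a substitution from a set containing $K$ to $V$ with $\sigma(v)=\{v\}$ for all $v\in K$. Put
$$s_0=0,\qquad p_i=|G|^{2^{s_i+k}},\qquad s_{i+1}=s_i+p_i\,c\big(G^{2^{s_i+k}},d\big).$$

**Definition 13.** A chain $\emptyset=K_0\subseteq\dots\subseteq K_\ell\subseteq V$ with $|K_i|\le s_i$ is *magic* for $P$ if, for each $i<\ell$, every $K_i$-image of $P$ with $k$ further variables is also a $K_i$-image of $P|_{K_{i+1}}$.

The same then holds for fewer than $k$ further variables, by padding with unused ones. The definition strengthens the magic sets of [10], which reproduce the range of $P$.

**Lemma 14.** *For every $\ell$ there is a constant $\nu$ with the following property. For any $U_1\subseteq\dots\subseteq U_\nu\subseteq V$, there is an $e<\nu$ such that $P|_{U_{e+1}}$ has a magic chain of length $\ell$ contained in $U_e$.*

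*Proof.* Put $\nu=2p_0\cdots p_{\ell-1}$. We construct intervals $I_i\subseteq[\nu]$ with at least $2p_i\cdots p_{\ell-1}$ elements, and sets $K_i\subseteq U_{\min I_i}$, such that $K_0,\dots,K_i$ is magic for $P|_{U_e}$ for every $e\in I_i$. Start with $I_0=[\nu]$.

Given $I_i$, consider the set of $K_i$-images of $P|_{U_e}$ on $K_i\sqcup[k]$. This set is nonempty, increases with $e$, and has at most $p_i$ members. So it is constant on a subinterval $I_{i+1}$ with at least $|I_i|/p_i$ elements.

Let $U=U_{\min I_{i+1}}$, and write each image in this set as $P|_U\circ\sigma$. The table
$$z\longmapsto\big(P(\sigma(x)\cap(K_i\cup z))\big)_{x\subseteq K_i\sqcup[k]}$$
is a polynomial on $U\setminus K_i$. By Theorem 3, its value at $U\setminus K_i$ is attained at some $z$ of size at most $c(G^{2^{s_i+k}},d)$. The image is then a $K_i$-image of $P|_{K_i\cup z}$. Obtain $K_{i+1}$ by adding to $K_i$ one such $z$ for each image.

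Finally, $I_\ell$ has at least two elements, and we take $e=\min I_\ell$. ∎

### 4.3 Changing coefficients

**Lemma 15.** *For every $a$ there is an $a^+>a$, depending only on $a$, $G$ and $d$, with the following property. Let $L=K_a$ and $L'=K_{a^+}$ belong to a magic chain for $P$. Let $M\subseteq X\subseteq V\setminus L'$ with $|X|\le k$. Suppose that*

- *$R$ is a correct $L'$-image of $P$ on $L'\cup X$;*
- *$R'$ is a correct $L'$-image of $P$ on $L'\cup M$;*
- *$R$ and $R'$ have the same coefficient on each monomial in $L'\cup M$ that does not contain $M$.*

*Then there is a correct $L$-image $R''$ of $P$ on $L\cup X$ that has the coefficients of $R$ on monomials not containing $M$, and those of $R'$ on monomials in $L\cup M$.*

*Proof.* We construct a substitution $\rho$ from $L\cup X$ to $L'\cup M$, fixing each element of $L$, such that

1. $\rho(x)\cap M=x\cap M$ for all $x\subseteq L\cup X$;
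2. $R(\rho(x))=R(x)$ for all $x\subseteq L\cup X$;
3. $R'(\rho(x))=R'(x)$ for all $x\subseteq L\cup M$.

For $a\le i<a^+$, the restriction $R|_{K_i\cup X}$ is a $K_i$-image of $P$. Also, $R=P$ on subsets of $L'$. The magic property therefore gives a substitution $\sigma_i$ from $X$ to $K_{i+1}\setminus K_i$ with
$$R(u\cup x)=R(u\cup\sigma_i(x))\qquad(u\subseteq K_i,\ x\subseteq X).\tag{†}$$

For each $e\le d+1$, colour the sets of indices $i_1<\dots<i_e$ by the table of all values
$$R\Big(u\cup\bigcup_{j=1}^e\sigma_{i_j}(x_j)\Big),\qquad R'\Big(u\cup y\cup\bigcup_{j=1}^e\sigma_{i_j}(x_j)\Big),$$
where $u\subseteq L$, $y\subseteq M$ and $x_1,\dots,x_e\subseteq X$. The number of colours is bounded in terms of $a$, $G$ and $d$. Let $N=m\cdot d!$. By Ramsey's theorem, if $a^+$ is large enough, there are $N+1$ indices that are homogeneous for all these colourings. Call their substitutions $\tau_0,\dots,\tau_N$, in increasing order of index. Define
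$$\rho(v)=\begin{cases}\{v\}&v\in L,\\ \tau_0(v)&v\in X\setminus M,\\ \tau_0(v)\cup\dots\cup\tau_{N-1}(v)\cup\{v\}&v\in M.\end{cases}$$
These sets are disjoint, and property 1 is immediate.

For property 2, let $u\subseteq L$, $x\subseteq X$ and $y=x\cap M$. Then
$$\begin{aligned}R(\rho(u\cup x))&=R\big(u\cup\tau_0(x)\cup\tau_1(y)\cup\dots\cup\tau_{N-1}(y)\cup y\big)\\&=R\big(u\cup\tau_0(x)\cup\tau_1(y)\cup\dots\cup\tau_N(y)\big)\\&=R(u\cup\tau_0(x))\\&=R(u\cup x).\end{aligned}$$
The second and fourth equalities are instances of (†). The third is Lemma 5 applied to $z\mapsto R(u\cup\tau_0(x)\cup\bigcup_{j\in z}\tau_j(y))$ on $[N]$, whose hypothesis holds by homogeneity.

Property 3 is Lemma 5 applied to $z\mapsto R'(u\cup y\cup\bigcup_{j\in z}\tau_j(y))$ on $\{0,\dots,N-1\}$.

Put $R''=R'\circ\rho$, which is an $L$-image of $P$. Since $R$ and $R'$ are both correct at $\rho(x)$, property 2 gives
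$$R''(x)\in A\iff R(\rho(x))\in A\iff R(x)\in A.$$
So $R''$ is correct. If $x\not\supseteq M$, then $\rho(x)\not\supseteq M$, and hence $R''(x)=R(\rho(x))=R(x)$. If $x\subseteq L\cup M$, then $R''(x)=R'(x)$. Both families of inputs are closed under taking subsets, so the claims about coefficients follow. ∎

### 4.4 Building a hypothesis

A *seed* consists of

- sets $V\supseteq J_0\supseteq J_1\supseteq\dots\supseteq J_d$;
- an accepting set $A'$ and a polynomial $P_0$ on $J_0$;
- for each $j\in[d]$, a set $\mathcal L_j$ of polynomials on $J_{j-1}\sqcup[j]$.

The *level* of a monomial $T$ is the least $j$ with $|T\setminus J_j|\le j$. Level 0 means $T\subseteq J_0$. If the level is $j\ge1$, then $T\setminus J_{j-1}$ has at least $j$ elements and is contained in $T\setminus J_j$. So both equal the same $j$-element set $M$, which we call the *core* of $T$. The set $M$ also has level $j$, because $M\setminus J_i=T\setminus J_i$ for $i\le j$.

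For a core $M$ of size $j$, we need two facts about monomials $T$.

**(F1)** If $T\subseteq J_{j-1}\cup M$ and $T\not\supseteq M$, then $T$ has level less than $j$. Indeed, $|T\setminus J_{j-1}|\le j-1$.

**(F2)** If $T\supseteq M$, then $T$ has level at least $j$, with equality only if its core is $M$. Indeed, $|T\setminus J_i|\ge|M\setminus J_i|>i$ for $i<j$, and $T\setminus J_j\supseteq M$.

**Procedure Build.** Given a seed, define a polynomial $Q$ as follows. Copy the coefficients of level 0 from $P_0$. Then, for $j=1,\dots,d$ and each core $M$ of size $j$:

1. Query $f$ on all subsets of $J_{j-1}\cup M$. Identify $M$ with $[j]$ in increasing order.
2. Find the first $Q_M\in\mathcal L_j$, in a fixed order, that computes these answers with accepting set $A'$ and has the coefficients of $Q$ on monomials not containing $M$. Those coefficients are already defined, by (F1).
3. Copy from $Q_M$ the coefficients of the monomials with core $M$. If there is no such $Q_M$, set them to zero.

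The output is $(Q,A')$. For bounded $|J_0|$, the procedure takes $O(n^d)$ queries and time. It is also *local*: if $J_0\subseteq U\subseteq V$, then running it on $f|_U$ produces $Q|_U$. This holds because the decision for $M$ involves only subsets of $J_0\cup M$.

**Lemma 16.** *There is a constant $\ell$ such that, if $K_0,\dots,K_\ell$ is magic for $P$, then for some seed with $J_0=K_\ell$ the output of Build computes $f$.*

*Proof.* Put $q=2^k+k$, $a_0=0$, $a_{i+1}=a_i^+$ and $\ell=a_{dq}$. Write $L_i=K_{a_i}$. The seed has $J_j=L_{(d-j)q}$, $A'=A$ and $P_0=P|_{J_0}$. The set $\mathcal L_j$ consists of all $J_{j-1}$-images of $P$ with $j$ further variables.

Fix $X\subseteq V$ with $|X|\le k$. We prove the following by induction on $j$:

> There is a correct $J_j$-image $R_j$ of $P$ on $J_j\cup X$ whose coefficients of level at most $j$ agree with those of $Q$.

For $j=0$, take $P|_{J_0\cup X}$.

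Suppose that $R_{j-1}$ is given. At most $2^k$ cores $M$ of size $j$ lie in $X$. For each of them, $R_{j-1}|_{J_{j-1}\cup M}$ meets the requirements of step 2, by (F1). So $Q_M$ exists, and it is a correct $J_{j-1}$-image.

Descend from $J_{j-1}$ to $J_j$ in $q$ steps, each from some $L'=L_{i+1}$ to $L=L_i$, and treat these cores along the way. We maintain a correct $L'$-image $R$ on $L'\cup X$. It agrees with $Q$ on its monomials of level less than $j$ and on those whose cores have been treated. Initially $R=R_{j-1}$.

If $L'\setminus L$ meets $X$, or if no core remains, restrict $R$ to $L\cup X$.

Otherwise, take an untreated core $M$. Apply Lemma 15 to $R$ and $R'=Q_M|_{L'\cup M}$, with $X\setminus L'$ in place of $X$. The hypothesis on coefficients holds by (F1) and step 2. The result is a correct $L$-image on $L\cup(X\setminus L')=L\cup X$. By (F2), all previous agreements with $Q$ are kept. The monomials with core $M$ lie in $J_j\cup M\subseteq L\cup M$, so they receive the coefficients of $Q_M$, which are those of $Q$. Thus $M$ has been treated.

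At most $k$ of the $q$ differences $L'\setminus L$ meet $X$. So every core is treated, which completes the induction.

Every monomial has level at most $d$. Hence $R_d=Q|_{J_d\cup X}$, and $(Q,A)$ computes $f(X)$. Since $X$ was an arbitrary input of weight at most $k$, Corollary 4(a) finishes the proof. ∎

### 4.5 The search space

**Algorithm Learn.** Put $U_1=\emptyset$. In round $e=1,2,\dots$, first set $U_{e+1}=U_e$. Then, for every seed with $J_0\subseteq U_e$:

1. Run Build on all $n$ variables.
2. Test the output by Corollary 12. If it computes $f$, return it.
3. Otherwise, add to $U_{e+1}$ the at most $k$ variables of the counterexample.

*Proof of Theorem 1.* Any returned hypothesis computes $f$. Take $\ell$ from Lemma 16 and the corresponding $\nu$ from Lemma 14.

Suppose that rounds $1,\dots,\nu-1$ all fail. Then, for some $e<\nu$, the polynomial $P|_{U_{e+1}}$ has a magic chain of length $\ell$ inside $U_e$. Lemma 16, applied to $P|_{U_{e+1}}$, gives a seed that was tried in round $e$. By locality, the hypothesis built from this seed agrees with $f$ on every subset of $U_{e+1}$. But its counterexample is such a subset, a contradiction.

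So there are fewer than $\nu$ rounds. The number of seeds in round $e$, and hence $|U_{e+1}|$, is bounded in terms of $|U_e|$, $G$ and $d$. By induction, all these numbers are bounded by constants. The algorithm therefore calls Build and the consistency test a constant number of times, and the stated bounds follow. ∎

## 5 Extensions

Only the search for an initial counterexample in Corollary 12 takes more than $O(n^d)$ time. Replacing it makes the running time linear in the length of a coefficient table.

**Theorem 17.** *The class of Theorem 1 can be learned, with hypotheses of the same form,*

(a) *deterministically in time $O(n^d)$, from membership queries and $O(1)$ equivalence queries;*

(b) *from membership queries alone in time $O(n^d\log(1/\eta))$, with error probability at most $\eta$, for any $0<\eta\le1/2$.*

*Proof.* For (a), obtain each counterexample from an equivalence query and shrink it as before.

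For (b), replace $\mathcal F_n$ in each test by $O(\log(1/\eta))$ fresh random maps $[n]\to[t]$. By Corollary 9(a), each map exposes a wrong hypothesis with probability at least $15/16$. Every rejection still comes with a counterexample, so the number of tests remains bounded by a constant. A union bound completes the proof. ∎

If the accepting set $A$ is known in advance, we may use only seeds with $A'=A$. The algorithms then return a polynomial that computes $f$ with that very set.

## 6 Conclusion

For every fixed finite commutative ring and every fixed $d\ge1$, learning the Boolean functions represented in degree $d$ takes $\Theta(n^d)$ membership queries. A deterministic polynomial time algorithm attains this bound.

Two questions remain.

- Can the deterministic running time, with membership queries alone, be reduced to $O(n^{d+1})$, the time needed to write the queries in full?
- How fast must the constants grow with $d$? For read-bounded polynomials, [10] obtains explicit subexponential bounds when the degree grows slowly. The constants obtained here are too large to replace those bounds.
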